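# An Exact Step-Size Condition for Subgradient Splitting in Fractional Programming with Fixed-Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-point subgradient splitting method of Prangprakhon and Nimana, which minimizes a nonsmooth convex-concave ratio over the fixed points of a strongly quasi-nonexpansive operator $T$. Its known guarantee is that a bounded sequence of iterates has a subsequence converging to a solution. We determine when the whole sequence converges. Every nonexpansive $T$ satisfies a local error bound with a modulus $\omega$ from a class that we call admissible. For such operators and for nonincreasing, vanishing, nonsummable step sizes, convergence is guaranteed if and only if $\sum_n\eta_n\omega(\eta_n)<\infty$. This covers problems for which conditions of Attouch–Czarnecki type fail. A restart rule then removes the boundedness assumption, with no need for strong convexity or a bounded solution set.

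**Key words:** Fractional programming, Fixed-point constraint, Subgradient method, Error bound, Whole-sequence convergence.

## 1 Introduction

Ratios such as cost per unit of output often have to be minimized over sets onto which it is hard to project. Describing the feasible set by the fixed points of a simple operator leads to the problem

$$\text{minimize}\quad \theta(x):=\frac{f(x)}{g(x)}\qquad\text{subject to}\quad x\in\operatorname{Fix}T. \tag{P}$$

We adopt the assumptions of Prangprakhon and Nimana [21]:

- **(A1)** $T:\mathbb R^k\to\mathbb R^k$ is $\rho$-strongly quasi-nonexpansive for some $\rho>0$.
- **(A2)** $f:\mathbb R^k\to\mathbb R$ is convex, and $f\ge0$ on $\operatorname{Im}T$.
- **(A3)** $g:\mathbb R^k\to\mathbb R$ is concave, and $0<g\le M$ on $\operatorname{Im}T$.

The optimal value is denoted by $\theta^*$. The solution set $\mathcal S$ is assumed to be nonempty.

### 1.1 Existing Methods for Fractional Programming

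Dinkelbach's algorithm [15] and the proximal-gradient algorithms of Boţ and Csetnek [11] solve a subproblem at each iteration. The *fixed-point subgradient splitting method* (FSSM) of [21] needs only two subgradients and one evaluation of $T$.

The main result on the FSSM is [21, Theorem 7]. It assumes that $\sum\eta_n=\infty$, that $\sum\eta_n^2<\infty$, that $T$ satisfies the demi-closedness principle and that the iterates are bounded. It concludes that some subsequence converges to a point of $\mathcal S$. A normalized variant converges without the boundedness assumption when $f$ is strongly convex.

That paper closes by asking whether the whole sequence converges under more general conditions, and whether boundedness can be removed. For a related bilevel method, Arunrat and Nimana [1] have since obtained whole-sequence convergence under weak sharp minima or strong convexity.

### 1.2 Optimization with Fixed-Point and Bilevel Constraints

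The FSSM descends from Yamada's *hybrid steepest descent method* [22]. Without uniqueness of the solution, the typical conclusions for such methods are subsequential convergence [16, 17] or convergence of the distance to the solution set [19]. The obstacle is that an infeasible iterate may have a value below $\theta^*$, which destroys Fejér monotonicity.

The usual remedy is the summability condition of Attouch and Czarnecki [2]; see also [7, 20]. Boţ and Csetnek [10] extended it to monotone operators, and it underlies the recent results [8, 9]. For the operator $\operatorname{Id}-T$, a solution $z$ and a normal vector $p$ to $\operatorname{Fix}T$ at $z$, it reads

$$\sum_{n=1}^\infty\ \sup_x\big\{\eta_n\langle p,x-z\rangle-\langle x-Tx,x-z\rangle\big\}<\infty. \tag{AC}$$

This condition charges each iteration with its worst possible loss. It is well suited to the case where $\operatorname{Id}-T$ is a gradient, but can be too demanding for other nonexpansive operators.

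We work instead with error bounds in terms of the residual $\|x-Tx\|$. Their Hölder form was studied by Borwein, Li and Tam [6]. Maingé and Moudafi [18] used it for a hierarchical scheme with an additional viscosity term.

### 1.3 Contributions of the Paper

Call $T$ *$\omega$-regular* if $\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa\,\omega(\|x-Tx\|)$ on each bounded set, with $\kappa$ depending on the set. Every operator allowed in [21, Theorem 7] is $\omega$-regular for some admissible modulus $\omega$ (Lemma 1).

1. **An exact condition for whole-sequence convergence.** For nonincreasing, vanishing, nonsummable step sizes, bounded FSSM sequences converge for all nonexpansive $\omega$-regular operators if and only if
$$\sum_{n=1}^\infty\eta_n\,\omega(\eta_n)<\infty$$
(Theorems 12 and 16). For $\omega(t)=t^\gamma$ and $\eta_n=n^{-p}$, this means $p>1/(1+\gamma)$. Estimating one iteration at a time requires $p>1-\gamma/2$, which is more restrictive for every $\gamma<1$.

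2. **Removal of the boundedness assumption.** A restarted method converges under the same condition and agrees with the FSSM iteration after finitely many steps (Theorem 14). For every operator allowed in [21, Theorem 7], there are step sizes depending only on $T$ for which it converges for all $f$, $g$ and starting points.

3. **A stronger conclusion under the original hypotheses.** Every cluster point is a solution and $\theta(x^n)\to\theta^*$, even without square summability (Theorem 8). These hypotheses do not imply convergence of the iterates, even for a proximity operator in the plane (Remark 18).

The main new step is Lemma 9. It uses the idea behind Baillon's ergodic theorem [3], that averages of an orbit are nearly fixed, on a sequence of time scales. Theorem 8 and the one-iteration estimate follow familiar patterns from [13, 19] and [2, 20], respectively. The restart rule adapts the expanding truncations of stochastic approximation [14].

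### 1.4 Organization

Section 2 introduces error-bound moduli. Section 3 analyzes the FSSM, and Section 4 treats the restarted method. Section 5 gives three examples, the first of which proves necessity. Section 6 concludes.

## 2 Preliminaries

An operator $T$ with $C:=\operatorname{Fix}T\neq\emptyset$ is *$\rho$-strongly quasi-nonexpansive* if
$$\|Tx-z\|^2\le\|x-z\|^2-\rho\|Tx-x\|^2\qquad(x\in\mathbb R^k,\ z\in C).$$
The set $C$ is then closed and convex. For $\rho=1$, the inequality is equivalent to $\langle x-Tx,Tx-z\rangle\ge0$, and $T$ is called a *cutter*. Proximity operators, and resolvents of maximally monotone operators, are nonexpansive cutters whenever they have fixed points.

The *demi-closedness principle* states that $x^n\to x$ and $\|x^n-Tx^n\|\to0$ imply $x\in C$. It holds for nonexpansive operators, and **we assume it throughout**. We also use that a finite convex function is Lipschitz and has bounded subgradients on bounded sets. See [4, 12] for these facts.

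We write $d_A$ and $P_A$ for the distance to, and the projection onto, a closed convex set $A$. As in [21], $f'(x)$ and $h'(x)$ denote subgradients of $f$ and $-g$. The function
$$\varphi:=f-\theta^*g$$
is convex and nonnegative on $C$. Hence $\mathcal S=\{z\in C:\varphi(z)\le0\}$ is closed and convex.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$, $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing. Thus
$$\omega(\lambda t)\le\lambda\omega(t)\quad(\lambda\ge1),\qquad t\le\omega(t)\le1\quad(0\le t\le1).$$
It is *admissible with exponent* $\alpha\in(\tfrac12,1]$ if, for some $K>0$,
$$\omega\Big(\sqrt{t\,\omega(t)^\alpha}\Big)\le K\omega(t)^\alpha\qquad(0<t\le1). \tag{1}$$
Direct substitution shows that the following moduli are admissible:

- $\omega(t)=t^\gamma$ with $0<\gamma\le1$, for $\alpha=1/(2-\gamma)$.
- Any modulus with $\log\omega(t)/\log t\to\gamma\in(0,1]$ as $t\to0$, for $\frac12<\alpha<1/(2-\gamma)$.
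- Any modulus with $\omega(\sqrt t)\le K\omega(t)$ on $(0,1]$, for $\alpha=1$. An example is $1/(1+\log(1/t))$, extended by $1$ for $t\ge1$.

The operator $T$ is *$\omega$-regular* if for every $R>0$ there is $\kappa>0$ such that $d_C(x)\le\kappa\,\omega(\|x-Tx\|)$ whenever $\|x\|\le R$. This property implies the demi-closedness principle. The next lemma gives the converse.

**Lemma 1.** *The operator $T$ is $\omega$-regular for some admissible modulus with exponent $1$.*

**Proof.** By demi-closedness and compactness, there are positive numbers $1=t_0>t_1>\cdots$ with $t_{j+1}\le t_j^2/2$ such that, for $j\ge1$,
$$\|x\|\le j,\quad\|x-Tx\|\le t_j\quad\Longrightarrow\quad d_C(x)\le2^{-j}.$$
Set $\omega(t_j)=2^{-j}$ and interpolate linearly. Set also $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. Since $t_{j+1}\le t_j/2$, this is a modulus. Since $\sqrt{t_j}\le t_{j-1}$, it satisfies $\omega(\sqrt t)\le4\omega(t)$ on $(0,1]$.

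Let $\|x\|\le R$. If $\|x-Tx\|\in[t_{j+1},t_j]$ with $j\ge R$, then $d_C(x)\le2\omega(\|x-Tx\|)$. For larger residuals, $\omega(\|x-Tx\|)$ is bounded away from zero and $d_C(x)$ is bounded above. ∎

In the rest of this section and in Sections 3 and 4, $\omega$ is any admissible modulus for which $T$ is $\omega$-regular, and $\alpha$ is its exponent.

**Lemma 2.** *For all $R>0$ and $\Lambda\ge1$ there is $c\ge1$ such that, for $\|y\|\le R$ and $0<\eta\le1$,*
$$\|y-Ty\|^2\le\Lambda\eta\,d_C(y)\quad\Longrightarrow\quad d_C(y)\le c\,\omega(\eta)^\alpha.$$

**Proof.** Put $b=d_C(y)$ and $\beta=\omega(\eta)^\alpha$. We may suppose that $b\ge\beta$. By (1),
$$b\le\kappa\,\omega\big(\sqrt{\Lambda b/\beta}\,\sqrt{\eta\beta}\big)\le\kappa K\sqrt{\Lambda b\beta}.$$
Hence $b\le\kappa^2K^2\Lambda\beta$. ∎

**Lemma 3.** *For every $R>0$ there are $\nu\in(0,1]$ and $L\ge\max\{1,R\}$ such that every $x\in\operatorname{Im}T$ with $\|x\|\le R$ has the following properties:*

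*(i) If $d_C(x)\le\nu$, then $g(x)\ge1/L$ and $\|f'(x)+\theta(x)h'(x)\|\le L$ for all choices of subgradients.*

*(ii) $\theta(x)-\theta^*\ge-L\,d_C(x)$.*

**Proof.** The points $P_Cx$ lie in a compact subset of $C\subset\operatorname{Im}T$, on which $g$ has a positive minimum. Lipschitz continuity and the boundedness of subgradients give (i).

If $d_C(x)\le\nu$, then (ii) follows, after enlarging $L$, from $\theta(x)-\theta^*=\varphi(x)/g(x)$, the inequality $\varphi(P_Cx)\ge0$ and the Lipschitz continuity of $\varphi$. Otherwise, $\theta(x)-\theta^*\ge-\theta^*\ge-(\theta^*/\nu)d_C(x)$. ∎

## 3 Fixed-Point Subgradient Splitting Method

From now on, the step sizes satisfy
$$\eta_n>0,\qquad\eta_n\to0,\qquad\sum_{n=1}^\infty\eta_n=\infty. \tag{2}$$

> **Algorithm 1: FSSM [21]**
>
> **Initialization:** Take $x^1\in\mathbb R^k$ with $g(x^1)>0$.
>
> **Step 1.** Set $\theta_n=\theta(x^n)$ and $w^n=f'(x^n)+\theta_nh'(x^n)$.
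>
> **Step 2.** Set $y^n=x^n-\eta_nw^n$ and $x^{n+1}=Ty^n$. Increase $n$ and return to Step 1.

**Remark 4.** We call an FSSM sequence *bounded* if both $\{x^n\}$ and $\{w^n\}$ are bounded. This is the hypothesis used in [21], where $\sup_n\|w^n\|^2$ is treated as finite. Boundedness of $\{x^n\}$ alone suffices if $g>0$ on the closure of $\operatorname{Im}T$.

We need estimates that are uniform over finite pieces of the iteration. A *run* is a family $x^s,\dots,x^{t+1}$ with $x^s\in\operatorname{Im}T$, produced by Steps 1 and 2 for $n=s,\dots,t$. It is *$R$-bounded* if $\|x^n\|\le R$ and $\|w^n\|\le R$ for $s\le n\le t$. Nothing is required of its last point. We put
$$e_n:=\theta_n-\theta^*,\qquad r_n:=\|y^n-Ty^n\|.$$

### 3.1 General Convergence

The first lemma extends [21, Lemma 5] to infeasible comparison points.

**Lemma 5.** *Each step of an $R$-bounded run satisfies, for all $v\in\mathbb R^k$ and $z\in C$,*
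$$\|y^n-v\|^2\le\|x^n-v\|^2+2\eta_n\big(\varphi(v)-e_ng(v)\big)+R^2\eta_n^2, \tag{3}$$
$$\|x^{n+1}-z\|^2\le\|x^n-z\|^2+2\eta_n\big(\varphi(z)-e_ng(z)\big)+R^2\eta_n^2-\rho r_n^2. \tag{4}$$

**Proof.** Since $\theta_n\ge0$, the function $f-\theta_ng=\varphi-e_ng$ is convex. It vanishes at $x^n$ and has the subgradient $w^n$ there. Thus $\langle w^n,v-x^n\rangle\le\varphi(v)-e_ng(v)$. Expanding the square gives (3), and (A1) then gives (4). ∎

**Lemma 6.** *For every $R$ there is $c_1\ge1$ such that every $R$-bounded run with step sizes at most $\eta\le1$ satisfies:*

*(i) $d_C(x^n)\le\max\{c_1\omega(\eta)^\alpha,\ d_C(x^s)\}$ for $s\le n\le t+1$;*

*(ii) $d_C(x^n)\le c_1\omega(\eta)^\alpha$ for $s+1/\eta\le n\le t+1$.*

**Proof.** Put $R_0=R+d_C(0)$, so that $d_C(x^s)\le R_0$. With $b=d_C(y^n)$, we have
$$b\le d_C(x^n)+R\eta,\qquad d_C(x^{n+1})^2\le b^2-\rho r_n^2.$$
If $\rho r_n^2>2(R+R_0)\eta b$, then $b>0$ and
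$$d_C(x^{n+1})\le b-\frac{\rho r_n^2}{2b}\le d_C(x^n)-R_0\eta.$$
Otherwise, Lemma 2 gives $d_C(x^{n+1})\le b\le c_1\omega(\eta)^\alpha$. By induction,
$$d_C(x^n)\le\max\{c_1\omega(\eta)^\alpha,\ d_C(x^s)-(n-s)R_0\eta\},$$
which proves both statements. ∎

**Lemma 7.** *For all $R,\varepsilon>0$ there are $\mu>0$ and $N$ such that each step $n\ge N$ of an $R$-bounded run satisfies*
$$d_{\mathcal S}(x^{n+1})^2\le\max\{\varepsilon^2,\ d_{\mathcal S}(x^n)^2-\mu\eta_n\}.$$

**Proof.** The point $z=P_{\mathcal S}x^n$ lies in a compact subset of $\mathcal S$ determined by $R$, so $g(z)\ge g_0>0$.

There is $\lambda>0$ such that $\theta(x)\ge\theta^*+\lambda$ for all $x\in\operatorname{Im}T$ with $\|x\|\le R$, $d_{\mathcal S}(x)\ge\varepsilon/2$ and $d_C(x)\le\lambda$. Otherwise, compactness would give a point of $C\setminus\mathcal S$ with value at most $\theta^*$.

Take $n$ so large that $\eta_n\le1$ and $R\eta_n\le\min\{\varepsilon,\lambda\}/2$. If $d_{\mathcal S}(x^n)<\varepsilon/2$, then $d_{\mathcal S}(x^{n+1})\le\|y^n-z\|\le\varepsilon$. If not, we bound $\Delta:=d_{\mathcal S}(x^{n+1})^2-d_{\mathcal S}(x^n)^2$ using (4).

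**Case 1.** If $d_C(x^n)\le\lambda$, then $\Delta\le-2g_0\lambda\eta_n+R^2\eta_n^2$.

**Case 2.** If $d_C(x^n)>\lambda$, then $d_C(y^n)\ge\lambda/2$. By $\omega$-regularity, $r_n\ge\bar r$ for a constant $\bar r>0$. Hence $\Delta\le2M\theta^*\eta_n+R^2\eta_n^2-\rho\bar r^2$.

In both cases, $\Delta\le-g_0\lambda\eta_n$ for large $n$. ∎

**Theorem 8.** *Under (2), every bounded FSSM sequence satisfies $d_{\mathcal S}(x^n)\to0$ and $\theta_n\to\theta^*$.*

**Proof.** Let $\varepsilon>0$. By Lemma 7 and $\sum\eta_n=\infty$, the inequality $d_{\mathcal S}(x^n)\le\varepsilon$ holds for some $n\ge N$, and then for all later $n$. Thus every cluster point lies in $\mathcal S$. Since $\theta$ is continuous at such points, $\theta_n\to\theta^*$. ∎

### 3.2 An Averaging Estimate for the Nonexpansive Case

By (4), the failure of Fejér monotonicity is governed by the sums $-\sum\eta_ne_n$. Lemmas 3 and 6 bound each $-e_n$ by a multiple of $\omega(\eta)^\alpha$. We now show that, for nonexpansive $T$, the sums obey the smaller bound $\omega(\eta)$.

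**Lemma 9.** *Let $T$ be nonexpansive and $\{\eta_n\}$ nonincreasing. Fix $R$, and let $c_1$ be as in Lemma 6. There are $c_2>0$ and $\bar\eta\in(0,1]$ with the following property. If an $R$-bounded run satisfies*
$$\eta_s\le\eta\le\bar\eta,\qquad\sum_{n=s}^t\eta_n\le2,\qquad d_C(x^n)\le c_1\omega(\eta)^\alpha\quad(s\le n\le t),$$
*then $-\sum_{n=s}^t\eta_ne_n\le c_2\,\omega(\eta)$.*

**Proof.** Let $\nu$ and $L$ be as in Lemma 3. Put $\sigma=\omega(\eta)$ and $D=c_1\sigma^\alpha$, and choose $\bar\eta$ so that $D\le\nu$. Then
$$\eta\le\sigma\le D,\qquad D^2\le c_1^2\sigma.$$
Fix $H\ge80$ with $(H/2)^{2\alpha-1}\ge20$. Below, $c\ge1$ denotes constants depending only on the problem data, $\omega$, $\alpha$, $R$ and $H$. All points used in the proof lie in a fixed ball.

For $s\le n\le t$, define
$$m_n=\sum_{i=s}^n\eta_i,\qquad G_n=-\sum_{i=s}^n\eta_ie_i,\qquad G_{s-1}=0.$$
We may assume that $G_t>0$. We may also assume that **all $G_n$ are nonnegative**. Indeed, if $p$ is the last index with $G_p<0$, replacing $s$ by $p+1$ achieves this, preserves the hypotheses and increases $G_t$. Define further
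$$\bar x_n=\frac1{m_n}\sum_{i=s}^n\eta_ix^i,\qquad z_n=P_C\bar x_n,\qquad\tau_n=d_C(\bar x_n),$$
$$Q_n=D^2+\max_{s\le i\le n}\|x^i-x^s\|^2+\max_{s\le i\le n}G_i.$$
Convexity of $d_C$ gives $\tau_n\le D$. We shall prove that $Q_t\le c\sigma$.

**Step 1: The value at an average.** Lemma 3 gives $e_i\ge-LD$ and $g(x^s)\ge1/L$. Since $G_n\ge0$, it follows that $\sum_{i=s}^n\eta_i|e_i|\le2LDm_n$. Jensen's inequality and the identity $\varphi(x^i)=e_ig(x^i)$ yield
$$m_n\varphi(\bar x_n)\le-g(x^s)G_n+\sum_{i=s}^n\eta_ie_i\big(g(x^i)-g(x^s)\big)\le-\frac{G_n}L+c\,m_nD\sqrt{Q_n}. \tag{5}$$
As $0\le\varphi(z_n)\le\varphi(\bar x_n)+c\tau_n$, we obtain
$$G_n+m_n\varphi(z_n)\le c\,m_n\big(\tau_n+D\sqrt{Q_n}\big). \tag{6}$$

**Step 2: The infeasibility of an average.** We claim that, for every $\varepsilon\in(0,1]$,
$$m_n\tau_n\le\varepsilon Q_n+\frac c\varepsilon\,m_n\sigma. \tag{7}$$
Fix $n$, and write $m,\tau,Q,\bar x$ without the index. We may assume that $m\tau>\varepsilon Q$ and $\tau>\sigma$, since (7) is immediate otherwise.

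Let $\mathbb B$ be the closed ball with center $\bar x$ and radius $\tau/2$. By Brouwer's theorem, there is $v\in\mathbb B$ with $v=P_{\mathbb B}Tv$. The ball does not meet $C$, so $Tv\notin\mathbb B$. Hence $\|v-\bar x\|=\tau/2$, and $a:=v-Tv$ is a positive multiple of $\bar x-v$. Consequently,
$$2\langle a,\bar x-v\rangle=\tau\|a\|,\qquad d_C(v)\ge\tau/2,\qquad\|a\|\le2d_C(v)\le3\tau.$$

Put $A_i=\|x^i-Tv\|^2$. Then $\sqrt{A_s}\le\|x^s-\bar x\|+\tau/2+\|a\|\le5\sqrt Q$. Moreover,
$$A_i\ge\|x^i-v\|^2+2\langle a,x^i-v\rangle,\qquad A_{i+1}\le\|y^i-v\|^2,$$
where the second inequality uses nonexpansivity. By (3),
$$2\langle a,x^i-v\rangle\le A_i-A_{i+1}+2\eta_i\varphi(v)+2g(v)(G_i-G_{i-1})+R^2\eta_i^2. \tag{8}$$

Multiply (8) by $\eta_i$ and sum over $s\le i\le n$. The left side becomes $m\tau\|a\|$. Since the step sizes are nonincreasing, summation by parts gives
$$\sum_{i=s}^n\eta_i(A_i-A_{i+1})\le25\eta Q,\qquad0\le\sum_{i=s}^n\eta_i(G_i-G_{i-1})\le\eta Q.$$
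By (5), we also have $\varphi(v)\le\varphi(\bar x)+c\tau\le c(Q+\tau)$. Using $m\le2$, $Q<m\tau/\varepsilon$ and $\eta<\tau$, we conclude that
$$m\tau\|a\|\le c\eta\,(Q+m\tau+m\eta)\le\frac{c\eta}\varepsilon\,m\tau.$$
Thus $\|a\|\le c\eta/\varepsilon$. The error bound at $v$ now gives $\tau\le2\kappa\,\omega(c\eta/\varepsilon)\le c\sigma/\varepsilon$, which proves (7).

Young's inequality and $D^2\le c_1^2\sigma$ show that $m_nD\sqrt{Q_n}$ is also bounded by the right side of (7). Substituting into (6) and rescaling $\varepsilon$, we find
$$G_n+m_n\varphi(z_n)\le\varepsilon Q_n+\frac c\varepsilon\,m_n\sigma\qquad(0<\varepsilon\le1). \tag{9}$$

**Step 3: Passing to a longer time scale.** Let $s\le p\le n\le t$ with $m_n\le Hm_p$. We use $z_p$ as the comparison point. It satisfies $\|x^s-z_p\|^2\le2\|x^s-\bar x_p\|^2+2\tau_p^2\le2Q_p$. Summing (4) gives, for $s\le i\le n$,
$$\|x^i-z_p\|^2\le2Q_p+2Hm_p\varphi(z_p)+2M\max_{s\le j\le n}G_j+R^2\sigma m_n.$$
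Since $\|x^i-x^s\|^2\le2\|x^i-z_p\|^2+4Q_p$ and $D^2\le Q_p$, it follows that
$$Q_n\le9Q_p+4Hm_p\varphi(z_p)+(4M+1)\max_{s\le j\le n}G_j+2R^2\sigma m_n.$$
Apply (9) with $\varepsilon=\min\{1/(4H),1/(8M+2)\}$, noting that $Q_j$ and $m_j$ are nondecreasing. This gives $Q_n\le10Q_p+\frac12Q_n+c\,m_n\sigma$, and so
$$Q_n\le20Q_p+c\,m_n\sigma. \tag{10}$$

**Step 4: Iteration over the scales.** Put $n_0=t$. As long as $m_{n_j}>HD$, let $n_{j+1}$ be the first index with $m_{n_{j+1}}\ge m_{n_j}/H$. Since $\eta\le D$,
$$D<m_{n_{j+1}}\le\frac{m_{n_j}}H+\eta\le\frac{2m_{n_j}}H.$$
Thus $m_{n_j}\le2(2/H)^j$, and the procedure stops at some $J\ge0$ with $m_{n_J}\le HD$. If $J\ge1$, then $m_{n_J}>D\ge\sigma$. In all cases $(H/2)^J\le2/\sigma$, so the choice of $H$ yields
$$20^JD^2\le(2/\sigma)^{2\alpha-1}c_1^2\sigma^{2\alpha}\le2c_1^2\sigma.$$

For $i\le n_J$, quasi-nonexpansivity gives $\|x^i-P_Cx^s\|\le D+RHD$, and Lemma 3 gives $G_i\le LHD^2$. Hence $Q_{n_J}\le cD^2$. Iterating (10), we arrive at
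$$G_t\le Q_t\le c\,20^JD^2+c\sigma\sum_{j\ge0}(40/H)^j\le c\sigma.\qquad∎$$

### 3.3 Convergence of the Whole Sequence

**Assumption 10.** In addition to (2), one of the following conditions holds:

- **(C1)** $T$ is nonexpansive, $\{\eta_n\}$ is nonincreasing, and $\sum\eta_n\omega(\eta_n)<\infty$.
- **(C2)** $\sum\eta_n\omega(\eta_n)^\alpha<\infty$.

Each condition implies $\sum\eta_n^2<\infty$. For $\omega(t)=t$, condition (C2) together with (2) is exactly the step-size assumption of [21].

**Lemma 11.** *Under Assumption 10, for all $R,\varepsilon>0$ there is $N$ such that every $R$-bounded run with $s\ge N$ satisfies*
$$\|x^{t+1}-z\|^2\le\|x^s-z\|^2+\varepsilon\qquad(z\in\mathcal S).$$

**Proof.** **Case 1: (C1) holds.** Starting at an index where $\eta_n\le\bar\eta$, divide the indices into consecutive blocks $I_1,I_2,\dots$ with $1\le\sum_{n\in I_l}\eta_n\le2$. Let $\hat\eta_l$ be the first step size in $I_l$. Monotonicity gives
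$$\sum_{l\ge1}\omega(\hat\eta_{l+1})\le\sum_{n\ge1}\eta_n\omega(\eta_n)<\infty.$$
Let $s\in I_j$. We estimate $G:=-\sum_{n=s}^t\eta_ne_n$ block by block.

Suppose that $l\ge j+2$ and that $I_l$ meets $[s,t]$. Then $I_{l-1}\subset[s,t]$, and this block has at least $1/\hat\eta_{l-1}$ elements. Lemma 6(ii), applied from its first index, gives $d_C(x^n)\le c_1\omega(\hat\eta_{l-1})^\alpha$ on $I_l\cap[s,t]$. By Lemma 9, these indices contribute at most $c_2\omega(\hat\eta_{l-1})$ to $G$.

It remains to treat $I_j\cup I_{j+1}$. Since $e_n\ge-\theta^*$, the indices $n<s+\eta_s^{-1/2}$ contribute at most $2\theta^*\sqrt{\eta_s}$. For the others, use Lemma 3(ii) and Lemma 6(ii) with $\eta=\sqrt{\eta_s}$. Altogether,
$$G\le2\theta^*\sqrt{\eta_s}+4Lc_1\omega(\sqrt{\eta_s})^\alpha+c_2\sum_{l>j}\omega(\hat\eta_l).$$
The right side tends to zero as $s\to\infty$, independently of the run. Summing (4), with $\varphi(z)=0$ and $0<g(z)\le M$, proves the claim.

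**Case 2: (C2) holds.** By (4) and Lemma 3(ii),
$$\|x^{n+1}-z\|^2-\|x^n-z\|^2\le\big[2ML\eta_nd_C(y^n)-\rho r_n^2\big]+(2MLR+R^2)\eta_n^2.$$
If $\eta_n\le1$ and the bracket is positive, Lemma 2 gives $d_C(y^n)\le c\,\omega(\eta_n)^\alpha$. Hence the right side is at most $c\,\eta_n\omega(\eta_n)^\alpha$ for all large $n$. This bound is summable. ∎

**Theorem 12.** *Under Assumption 10, every bounded FSSM sequence converges to a point of $\mathcal S$.*

**Proof.** By Theorem 8, the sequence has a cluster point $z\in\mathcal S$. Given $\varepsilon>0$, take $N$ from Lemma 11 and choose $s\ge\max\{N,2\}$ with $\|x^s-z\|^2\le\varepsilon$. Then $\|x^n-z\|^2\le2\varepsilon$ for all $n\ge s$. ∎

## 4 Restarted Fixed-Point Subgradient Splitting Method

Boundedness cannot simply be deleted from Theorem 12. Take $T=\operatorname{Id}$ on $\mathbb R$, $f(x)=x^4$, $g=1$, $\eta_n=1/n$ and $x^1=1$. By induction, $|x^n|^2\ge n$ and $|x^{n+1}|\ge3|x^n|$.

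The following safeguard keeps the cost at one evaluation of $T$ per iteration. Its restart test uses no constants of the problem.

> **Algorithm 2: Restarted FSSM (RFSSM)**
>
> **Initialization:** Take $x^1\in\mathbb R^k$ with $g(x^1)>0$ and any $B>0$. Set $u=x^1$.
>
> **Step 1.** Compute $\theta_n$ and $w^n$ as in Algorithm 1.
>
> **Step 2.** If $\max\{\|x^n\|,\|w^n\|\}\le B$, set $x^{n+1}=T(x^n-\eta_nw^n)$. Otherwise *restart*: replace $u$ by $Tu$ and $B$ by $2B$, and set $x^{n+1}=u$. Increase $n$ and return to Step 1.

The index of the step size is not reset at a restart.

**Lemma 13.** *Suppose that Assumption 10 holds or that $\mathcal S$ is bounded. For every $R_1>0$ there are $\nu,L>0$ and $N$ such that every run with $s\ge N$, $\|x^s\|\le R_1$ and $d_C(x^s)\le\nu$ is $L$-bounded.*

**Proof.** Under Assumption 10, fix $z\in\mathcal S$ and put $Z=\|z\|$. Otherwise, put $Z=\max_{z\in\mathcal S}\|z\|$. Let $R=R_1+2Z+1$, and take $\nu$ and $L$ from Lemma 3.

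We show by induction that $\|x^n\|\le R$ and $d_C(x^n)\le\nu$, provided that $N$ is large. If these bounds hold up to $n$, then $x^s,\dots,x^{n+1}$ is an $L$-bounded run by Lemma 3(i). Lemma 6(i), with $\eta=\sup_{i\ge N}\eta_i$, gives $d_C(x^{n+1})\le\nu$.

Under Assumption 10, Lemma 11 with $\varepsilon=1$ gives $\|x^{n+1}-z\|\le\|x^s-z\|+1$. If $\mathcal S$ is bounded, Lemma 7 with $\varepsilon=1$ gives $d_{\mathcal S}(x^{n+1})\le\max\{1,d_{\mathcal S}(x^s)\}$. In either case $\|x^{n+1}\|\le R$. The requirements on $N$ do not depend on $n$ or on the run. ∎

**Theorem 14.** *Let $\{x^n\}$ be any RFSSM sequence.*

*(i) Under Assumption 10, only finitely many restarts occur, and $\{x^n\}$ converges to a point of $\mathcal S$.*

*(ii) If $\mathcal S$ is bounded, then (2) alone ensures that only finitely many restarts occur, that $d_{\mathcal S}(x^n)\to0$ and that $\theta_n\to\theta^*$.*

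**Proof.** Suppose that there are infinitely many restarts. The $j$-th restart point is $u_j=T^jx^1$. By (A1), the sequence $\{u_j\}$ is bounded and $\sum_j\|u_j-Tu_j\|^2<\infty$. Thus $d_C(u_j)\to0$.

Apply Lemma 13 with $R_1=1+\sup_j\|u_j\|$. A sufficiently late restart produces $x^s=u_j$ with $s\ge N$, $d_C(x^s)\le\nu$ and $B\ge L$. Let $t\ge s$ be the next index at which the test in Step 2 fails. Then $x^s,\dots,x^t,T(x^t-\eta_tw^t)$ is a run that is not $L$-bounded, which contradicts Lemma 13.

Hence a tail of $\{x^n\}$ is a bounded FSSM sequence. Theorems 12 and 8 give (i) and (ii), respectively. ∎

**Remark 15.**

(i) Suitable step sizes always exist. Take $\omega$ from Lemma 1, and choose increasing integers $N_j$ with $\omega(1/N_j)\le2^{-j}$. Use $N_j$ steps of size $1/N_j$, for $j=1,2,\dots$. Then (2) and (C2) hold. These step sizes depend only on $T$, and the RFSSM converges with them for every problem (P) with this operator.

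(ii) If $\mathcal S$ is a singleton, Theorem 14(ii) gives convergence under (2) alone. This covers the strongly convex setting of [21] without square summability.

(iii) Lemma 13 also applies to the unmodified method. Under Assumption 10, an FSSM sequence converges to a solution as soon as it has one cluster point in $\operatorname{Fix}T$.

## 5 Examples

### 5.1 Divergence When the Step-Size Condition Fails

The construction below tilts a convex function in alternating directions at finer and finer scales. This device is familiar from examples of oscillating trajectories in convex optimization; compare [5].

**Theorem 16.** *Let $\omega$ be any modulus. Let $\{\eta_n\}$ be nonincreasing, satisfy (2), and have $\sum\eta_n\omega(\eta_n)=\infty$. Then there is an instance of (P) in $\mathbb R^2$, with $f$ affine, $g=1$ and $T$ an $\omega$-regular proximity operator, that has a bounded divergent FSSM sequence.*

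**Proof.** Let $X=[-1,1]\times[0,1]$. Given a function $\chi:[0,1]\to\{-1,1\}$, define
$$\Phi(u,v)=\sup_{0\le a\le1}a\big[v-\omega(a)(2+\chi(a)u)\big]\quad\text{on }X,$$
and put $\Phi=+\infty$ elsewhere. This function is proper, convex and lower semicontinuous. A term in the supremum can be positive only if $a\le\omega(a)<v$. Hence $0\le\Phi(u,v)\le v^2$ on $X$. Small values of $a$ show that $\Phi(u,v)>0$ when $v>0$.

Let $T=\operatorname{prox}_\Phi$, so that $C=[-1,1]\times\{0\}$ and $\operatorname{Im}T\subset X$. Take $f(u,v)=1-v$, $g=1$ and $x^1=(0,0)$. Assumptions (A1)–(A3) hold, and $\mathcal S=C$. The iterates $x^n=(u_n,v_n)$ are bounded and are characterized by
$$(u_n-u_{n+1},\ v_n+\eta_n-v_{n+1})\in\partial\Phi(x^{n+1}). \tag{11}$$
Theorem 8 gives $v_n\to0$. Also $v_{n+1}>0$ for all $n$, since otherwise (11) would give $v^2\ge(v_n+\eta_n)v$ for every $v\in(0,1]$.

**Step 1: $T$ is $\omega$-regular for every $\chi$.** Let $Tx=(u,v)$ and $r=\|x-Tx\|>0$. The subgradient inequality gives $\Phi(u,v)\le rv$. If $r\le1/2$, the term $a=2r$ yields $2r(v-3\omega(2r))\le rv$, so $v\le12\omega(r)$. If $r>1/2$, then $v\le1\le2\omega(r)$. Therefore
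$$d_C(x)\le r+v\le(\max\{1,r\}+12)\,\omega(r),$$
and $r$ is bounded on bounded sets.

**Step 2: If $\chi=1$ on an interval $(0,a_0)$, then $u_n>1/2$ infinitely often.** Suppose that $u_n\le1/2$ for all large $n$. Near any point of $X$ with $v<a_0$, the function $\Phi$ is the sum of the indicator function of $X$ and
$$\Psi(u,v)=\max_{0\le a\le1}a\big[v-\omega(a)(2+u)\big].$$
Every subgradient of $\Psi$ belongs to the convex hull $W$ of the points $(-a\omega(a),a)$, $0\le a\le1$. For large $n$, the normal cone to $X$ at $x^{n+1}$ is contained in $(-\infty,0]\times\{0\}$. Thus (11) provides $(-b_n,a_n)\in W$ such that
$$u_{n+1}-u_n\ge b_n,\qquad a_n=\eta_n+v_n-v_{n+1}.$$

Considering $a\le\eta_n/2$ and $a>\eta_n/2$ separately shows that
$$a\,\omega(\eta_n)\le2a\,\omega(a)+\tfrac12\eta_n\omega(\eta_n).$$
Taking convex combinations gives $a_n\omega(\eta_n)\le2b_n+\frac12\eta_n\omega(\eta_n)$. Therefore
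$$\tfrac12\eta_n\omega(\eta_n)\le2(u_{n+1}-u_n)+\omega(\eta_n)(v_{n+1}-v_n).$$
The partial sums on the right are bounded above, because $x^n\in X$ and $\omega(\eta_n)$ is nonincreasing. This contradicts the hypothesis. By symmetry, if $\chi=-1$ near zero, then $u_n<-1/2$ infinitely often.

**Step 3: The iterates $x^1,\dots,x^N$ do not change if $\chi$ is altered sufficiently close to zero.** Put $\delta=\frac12\min_{2\le n\le N}v_n>0$, and choose $\hat a\in(0,1]$ with $3\omega(\hat a)\le\delta/2$. On $X\cap\{v\ge\delta\}$, the term with $a=\hat a$ is at least $\hat a\delta/2$. All terms with $a<\hat a\delta/2$ are smaller. Changing their signs therefore leaves $\Phi$ unchanged near $x^2,\dots,x^N$, and (11) remains valid for $n<N$.

**Step 4: Choice of $\chi$.** Start with $\chi_1=1$. Suppose that $\chi_j=(-1)^{j-1}$ near zero. By Step 2, its iterates satisfy $(-1)^{j-1}u_{n_j}>1/2$ for some $n_j>j$. By Step 3, there is $\epsilon_j>0$ such that changes on $(0,\epsilon_j)$ do not affect the first $n_j$ iterates. We choose these numbers to decrease to zero. Define $\chi_{j+1}=(-1)^j$ on $(0,\epsilon_j)$, and $\chi_{j+1}=\chi_j$ elsewhere.

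The pointwise limit $\chi$ agrees with $\chi_j$ outside $(0,\epsilon_j)$. Its iterates therefore satisfy $(-1)^{j-1}u_{n_j}>1/2$ for every $j$, so they diverge. ∎

In this example, the RFSSM with $B=2$ never restarts. Theorems 12, 14 and 16 thus give the following characterization.

**Corollary 17.** *Let $\omega$ be an admissible modulus, and let $\{\eta_n\}$ be nonincreasing and satisfy (2). The following statements are equivalent:*

*(i) $\sum_{n=1}^\infty\eta_n\omega(\eta_n)<\infty$.*

*(ii) For every problem (P) with $T$ nonexpansive and $\omega$-regular, every bounded FSSM sequence converges to a solution.*

*(iii) For every such problem, every RFSSM sequence converges to a solution.*

**Remark 18.** Theorem 16 applies to $\omega(t)=1/(1+\log(1/t))$ and $\eta_n=n^{-p}$ for every $p\in(\frac12,1]$. Hence whole-sequence convergence can fail under the hypotheses of [21, Theorem 7], even for $\eta_n=1/n$.

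### 5.2 Divergence Without Nonexpansivity

Nonexpansivity cannot be omitted from (C1). Fix $\gamma\in(0,1)$ and take $\eta_n=n^{-(1-\gamma/2)}$, so that $\sum\eta_n^{1+\gamma}<\infty$. Put $q=1/\gamma$ and $b_n=n^{-\gamma/2}$. Then $\eta_n=b_n^{2q-1}$ and $\sum\eta_nb_{n+1}=\infty$.

We can therefore choose a divergent sequence of distinct points $u_n\in[-1,1]$ with $|u_{n+1}-u_n|\le\eta_nb_{n+1}/4$. In $\mathbb R^3$, set
$$C=[-1,1]\times\{(0,0)\},\qquad x^n=\big(u_n,\ b_n,\ \tfrac12(-1)^nb_n^q\big),\qquad y^n=x^n+(0,\eta_n,0).$$
Define $Ty^n=x^{n+1}$, and $T=P_C$ at all other points. For $z\in C$, estimating the three coordinates in turn gives
$$\langle y^n-x^{n+1},x^{n+1}-z\rangle\ge-\tfrac12\eta_nb_{n+1}+\eta_nb_{n+1}-\tfrac12b_n^qb_{n+1}^q\ge0.$$
Thus $T$ is a cutter with $\operatorname{Fix}T=C$. It is $t^\gamma$-regular, since $\|y^n-Ty^n\|\ge b_n^q/2$ and $d_C(y^n)\le3b_n$. For $f(u,v,w)=1-v$ and $g=1$, the sequence $\{x^n\}$ is a bounded divergent FSSM sequence.

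### 5.3 Convergence Beyond the Attouch–Czarnecki Condition

Let $Y=\{(u,v,w)\in\mathbb R^3:v\ge0\}$, with normal cone $N_Y$, and consider
$$A(u,v,w)=(2uv,\ v^2-u^2,\ 0)+N_Y(u,v,w).$$
The Jacobian of the first summand has symmetric part $\operatorname{diag}(2v,2v,0)$. That summand is therefore continuous and monotone on $Y$, so $A$ is maximally monotone. Its resolvent $T=(\operatorname{Id}+A)^{-1}$ is a nonexpansive cutter with $C=\{(0,0)\}\times\mathbb R$.

Every element of $A(u,v,w)$ has norm at least $u^2+v^2$. Since $x-Tx\in A(Tx)$, this gives
$$d_C(x)\le\|x-Tx\|+\|x-Tx\|^{1/2}.$$
Thus (C1) requires only $\sum\eta_n^{3/2}<\infty$ for nonincreasing step sizes.

Take $f(u,v,w)=\max\{1-u,0\}$ and $g=1$. Then $\mathcal S=C$, and $-\nabla f=(1,0,0)$ is normal to $C$ at every $z\in\mathcal S$. For $x=(u,-u^2,w)$, we have $Tx=(u,0,w)$ and $\langle x-Tx,x-z\rangle=u^4$. The $n$-th term of (AC) is therefore at least
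$$\sup_u\,(\eta_nu-u^4)=3(\eta_n/4)^{4/3}.$$
For $\eta_n=n^{-p}$ with $\frac23<p\le\frac34$, condition (AC) fails at every solution, even if the supremum is restricted to a neighborhood of that solution. Theorems 12 and 14 still give convergence.

## 6 Concluding Remarks

We have answered the two questions of [21] on whole-sequence convergence and boundedness for the single-ratio problem. For nonexpansive operators with a given admissible modulus and nonincreasing step sizes, $\sum\eta_n\omega(\eta_n)<\infty$ is the exact condition for guaranteed convergence. Restarts remove the boundedness assumption under the same condition. For general strongly quasi-nonexpansive operators satisfying the demi-closedness principle, these conclusions hold under (C2), which can always be met.

The necessity result concerns the class of all $\omega$-regular problems, so an individual problem may allow larger steps. Our sufficiency proof uses both the admissibility condition (1) and the monotonicity of the step sizes. We do not determine the exact condition when either is dropped, and we make no claim about sums of ratios.

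## References

[1] T. Arunrat, N. Nimana, Subgradient methods for a class of simple bilevel fractional programs, arXiv:2612.39451.

[2] H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations* 248 (2010).

[3] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris* 280 (1975).

[4] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022).

[6] J. M. Borwein, G. Li, M. K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.

[7] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.

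[8] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.

[9] R. I. Boţ, E. Chenchene, D. A. Hulett, Regularized extragradient method for structured bilevel optimization in continuous and discrete time, arXiv:2608.29181.

[10] R. I. Boţ, E. R. Csetnek, Forward-backward and Tseng's type penalty schemes for monotone inclusion problems, *Set-Valued Var. Anal.* 22 (2014).

[11] R. I. Boţ, E. R. Csetnek, Proximal-gradient algorithms for fractional programming, *Optimization* 66 (2017).

[12] A. Cegielski, *Iterative Methods for Fixed Point Problems in Hilbert Spaces*, Springer, 2012.

[13] A. Cegielski, A. Gibali, S. Reich, R. Zalas, An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space, arXiv:1304.0690.

[14] H.-F. Chen, *Stochastic Approximation and Its Applications*, Kluwer, 2002.

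[15] W. Dinkelbach, On nonlinear fractional programming, *Management Sci.* 13 (1967).

[16] K. Hishinuma, H. Iiduka, Fixed point quasiconvex subgradient method, arXiv:1811.06708.

[17] H. Iiduka, Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings, arXiv:1510.06148.

[18] P.-E. Maingé, A. Moudafi, Strong convergence of an iterative method for hierarchical fixed-point problems, *Pac. J. Optim.* 3 (2007).

[19] N. Ogura, I. Yamada, Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping, *Numer. Funct. Anal. Optim.* 24 (2003).

[20] J. Peypouquet, Coupling the gradient method with a general exterior penalization scheme for convex minimization, *J. Optim. Theory Appl.* 153 (2012).

[21] M. Prangprakhon, N. Nimana, Subgradient splitting methods for nonsmooth fractional programming with fixed-point constraints, arXiv:2509.01151.

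[22] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.
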